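# System Identification under Multiplicative Noise: The Minimax Cost of Slow Mixing and a Barrier at Three Unit Roots

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how temporal dependence limits the identification of a vector autoregressive (VAR) process whose sensors have unobserved random gains. Let $n$ be the dimension, $T$ the number of samples and $\gamma$ the stability margin. If the gain density has a jump at its upper endpoint, as uniform fading does, the minimax operator-norm error is $\gamma^{-2/3}\sqrt{n/T}$ up to logarithmic factors. A nonlinear estimator attains this rate, while the bias-corrected Yule–Walker estimator does not. The lower bound holds for every gain density of bounded variation. Without a stability margin, the number of unit roots decides what can be learned. One unit root allows error $T^{-1/4}$, and two allow only a logarithmic rate. With three there is no consistent estimator: we exhibit two four-dimensional systems that an infinite record cannot reliably distinguish.**

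***Index Terms*—system identification, autoregressive processes, multiplicative noise, minimax estimation, unit roots**

## I. Introduction

A sensor network that monitors a dynamical system often reports through fading channels, so each reading is multiplied by a gain that the receiver never sees. The resulting error is proportional to the signal. A persistent mode of the system has a large amplitude, and fading turns that amplitude into noise that hides the other modes.

We study this effect for the VAR process

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\tag{1}$$

where $x_t\in\mathbf R^n$ and $\|A\|\le\sigma_{\max}=1-\gamma$. Rao, Kipnis, Javidi, Eldar and Goldsmith [1] estimate $A$ under multiplicative noise by correcting the sample covariances. Their error bound is of order $\gamma^{-3}\sqrt{n\log n/T}$, and they attribute its growth to the dependence between samples. With exact observations, however, least squares has error $\sqrt{n/T}$ up to logarithms even at $\gamma=0$ [2]. This leaves open whether dependence is a real obstacle under fading and, if so, what it costs.

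### A. Contribution

We show that the obstacle is real and find its size. For gain densities with a jump at the upper endpoint, including the uniform fading simulated in [1], accuracy $\epsilon$ takes $n\gamma^{-4/3}\epsilon^{-2}$ samples, up to logarithms. The upper and lower bounds match in $n$, $T$ and $\gamma$ simultaneously, with no additional burn-in.

At $\gamma=0$ we prove an analogue of Pólya's recurrence theorem [3]. For every gain density of bounded variation, consistent identification of all systems with $d<n$ unit roots is possible if and only if $d\le2$. Learning without mixing therefore fails under arbitrarily small continuous gain errors.

### B. Related Work

Bias correction for missing or corrupted covariates was analyzed by Loh and Wainwright [4]. It was developed for VAR processes in [1], [5], [6]. Dalle and De Castro [7] prove minimax bounds for randomly sampled sparse systems. Their upper bound contains $\gamma^{-2}$ and their lower bound contains $\gamma^{3/2}$, so the role of the margin is left undetermined. The recent bounds of [8] for structured systems with missing entries contain $(\sum_k\|A^k\|)^3$, which can equal $\gamma^{-3}$. All of these works assume strict stability. We know of no earlier lower bound under multiplicative measurement noise that grows as $\gamma\to0$.

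In [9], the multiplicative noise enters the dynamics and the state is observed. Ding, Peres, Ranade and Zhai [10] show that multiplicative observation noise can prevent stabilization of a known unstable scalar system. Our obstruction concerns identification and needs no exponential growth.

Several ingredients have precedents. Bibinger, Jirak and Reiß [11] use a jump in a noise density to estimate Brownian volatility faster, through a cube-root balance related to ours. The uniform case of Lemma 1 rests on an identity from multiplicative censoring [12]. Treating the number of returns as the sample size is standard for null recurrent time series [13]. Lemma 3 applies the layered coupling of [14], [15] on a logarithmic scale.

Section II gives the model, and Section III the estimators and theorems. Section IV contains the proofs, and Section V two examples.

## II. Problem Description

The state follows (1) from $x_0=0$. For $t=1,\dots,T$ we observe

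$$z_t=P_t\bar x_t,\qquad \bar x_t=x_t+v_t,\qquad v_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_v).$$

The matrix $P_t$ is diagonal and unobserved. Its diagonal entries are copies of a gain $p\in[0,1]$, independent across sensors and times and independent of the Gaussian noises. We assume $I\preceq Q_w\preceq\kappa I$ and $0\preceq Q_v\preceq\kappa I$. The matrices $A$ and $Q_w$ are unknown, while $Q_v$, $\kappa$ and the law of $p$ are known.

We use two conditions on the gain.

- **(F1)** $\mathbb P(p>0)>0$, and apart from a possible atom at zero, $p$ has a density $f$ of bounded variation.
- **(F2)** $f$ is continuously differentiable on $[p_0,1]$ for some $p_0<1$, and $f(1)>0$.

They cover the following models.

(i) **Uniform fading.** A gain uniform on $[0,1]$ satisfies both conditions.

(ii) **Small gain errors.** So does a gain uniform on $[p_0,1]$, however close $p_0$ is to one.

(iii) **Fading with missing data.** Independent erasures preserve both conditions.

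(iv) **Smooth fading.** Any Lipschitz density satisfies (F1).

Erasures without fading are excluded, since their law has an atom at one.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C$ depend only on $\kappa$ and the law of $p$ unless stated otherwise. A *unit root* is an eigenvalue of modulus one, counted with multiplicity.

## III. Algorithm and Results

### A. Estimation Algorithm

If $|x|\le b$, the unbiased estimate $px/\mathbb Ep$ of $x$ can have variance of order $b^2$. A good guess of $x$ reduces this variance without introducing bias.

**Lemma 1.** *Assume (F1) and (F2). For every guess $\hat x\in\mathbf R$ and radius $h>0$ there are functions $\psi_1,\psi_2$ such that, whenever $|x-\hat x|\le h\le b$ and $|x|\le b$,*

$$\mathbb E\psi_j(px)=(x-\hat x)^j,\qquad |\psi_j(px)|\le Cbh^{j-1},\qquad \mathbb E\psi_1(px)^2\le Cbh.$$

*For $\hat x=0$ they are $\psi_j(z)=z^j/\mathbb Ep^j$, and (F2) is not needed.*

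Given a guess $\hat x_t$ and a radius $h_t$, apply the lemma to each coordinate and set

$$y_{t,i}=\hat x_{t,i}+\psi_1(z_{t,i}),\qquad D_t=\operatorname{diag}\big(\psi_1(z_{t,i})^2-\psi_2(z_{t,i})\big).$$

For a set of times $\mathcal T$, define

$$\hat\Sigma^k=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\Big(y_ty_{t+k}^\top-(D_t+Q_v)\mathbf 1(k=0)\Big),\qquad \hat A=\hat\Sigma^{1\top}\hat\Sigma^{0\dagger}.\tag{2}$$

With all guesses equal to zero, this is the estimator of [1]. We return zero if $\hat A$ is undefined or $\|\hat A\|>2$, so the error never exceeds 3.

**1) Stable systems.** Given $\gamma\in(0,1/2]$ and $\delta\in(0,1)$, let

$$L=\log\frac{8nT}{\gamma\delta},\qquad N=\lfloor T/4\rfloor,\qquad m=\lceil\gamma^{-1/3}\rceil,$$

$$b=C_1\sqrt{L/\gamma},\qquad h_*=\min\{b,\ C_2L^{3/2}\gamma^{-1/6}\},$$

where $C_1$ and then $C_2$ are chosen sufficiently large.

- *Pilot.* For $t<2N$, use $\hat x_t=0$ and $h_t=b$. With $\mathcal T=\{1,\dots,N\}$, compute $B_k=\hat\Sigma^{k\top}(\hat\Sigma^0+mI)^{-1}$ for $1\le k\le m$.
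- *Tracking.* For $t\ge2N$, set $h_t=\max\{h_*,\,2^{-\lfloor(t-2N)/m\rfloor}b\}$. Use $\hat x_t=0$ if $h_t=b$, and $\hat x_t=\frac1m\sum_{k=1}^mB_ky_{t-k}$ otherwise.
- *Output.* Apply (2) with $\mathcal T=\{3N,\dots,4N-1\}$.

**2) Systems with unit roots.** Use zero guesses. For $t\ge9$, let $\omega_t$ be the indicator that $0<|z_{s,i}|\le1$ for all $i$ and all $t-8\le s<t$. Apply (2) with $\mathcal T=\{t:9\le t<T,\ \omega_t=1\}$.

### B. Key Results

**Theorem 1.** *Assume (F1), (F2) and $\|A\|\le1-\gamma$ with $0<\gamma\le1/2$. For every $n$ and $T$, with probability at least $1-\delta$, the first estimator satisfies*

$$\|\hat A-A\|\le CL^{5/2}\,\gamma^{-2/3}\sqrt{n/T}.$$

The exponent comes from a feedback effect. A guess of accuracy $h$ gives measurement variance $bh$. A filter with that measurement variance has squared tracking error about $\sqrt{bh}$. The two agree when $h=b^{1/3}$, and then $bh\approx\gamma^{-2/3}$.

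**Theorem 2.** *Assume (F1), $n\ge6$, $0<\gamma\le1/2$ and $Q_w=I$. For every $T$ and every estimator, there is an $A$ with $\|A\|\le1-\gamma$ such that, with probability at least $1/4$,*

$$\|\hat A-A\|\ge\frac{c}{\log^5(2nT)}\min\Big\{1,\ \gamma^{-2/3}\sqrt{n/T}\Big\}.$$

We now remove the stability margin. Let $N_T=\sum_{t=1}^Tt^{-d/2}$.

**Theorem 3.** *Assume (F1). Fix $n$, and consider matrices with $\|A\|\le1$ and exactly $d$ unit roots. Constants may also depend on $n$.*

*(a) If $d\le2$, then for every $T$ the second estimator satisfies $\|\hat A-A\|\le C'N_T^{-1/2}$ with probability at least $1-\delta$. The constant $C'$ may depend on $\delta$. It depends on $A$ only through $\sum_k\|A_s^k\|^2$, where $A_s$ is the stable part of $A$.*

*(b) Let $d\in\{1,2\}$, $n>d$ and $Q_w=I$. For every $T$ and every estimator, there is an $A$ with $\|A_s\|\le1/10$ for which the error is at least $cN_T^{-1/2}/\log^2(2T)$ with probability at least $1/4$.*

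*(c) Let $d\ge3$, $n>d$ and $Q_w=I$. For every $\delta>0$, there are $A_+\ne A_-$ under which the laws of the infinite record $(z_t)_{t\ge1}$ are within $\delta$ in total variation. In particular, no estimator is consistent at both.*

Thus one unit root gives the rate $T^{-1/4}$ up to logarithms. Two give a rate between $(\log T)^{-5/2}$ and $(\log T)^{-1/2}$. The lower bounds hold for every admissible $Q_v$, including zero.

**Remark 1.** If $h_t=b$ throughout, the proof of Theorem 1 gives error $CL^{3/2}\gamma^{-1}\sqrt{n/T}$ without (F2). Under (F1) alone, the minimax exponent of $1/\gamma$ therefore lies between $2/3$ and $1$. We do not determine it in that generality.

## IV. Proofs of Theorems 1–3

### A. Proof of Lemma 1

Fix a large constant $C_0$. If $|\hat x|\le C_0h$, take

$$\psi_1(z)=\frac z{\mathbb Ep}-\hat x,\qquad\psi_2(z)=\frac{z^2}{\mathbb Ep^2}-\frac{2\hat xz}{\mathbb Ep}+\hat x^2.$$

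These are unbiased, and $|\psi_j(px)|\le Ch^j$.

Otherwise assume by symmetry that $\hat x>C_0h$, and put $a=\hat x-h$. We seek $\psi_j=(-h)^j+\phi_j\mathbf 1_{[a,a+2h]}$ with $\phi_j$ continuous. Unbiasedness means

$$\int_a^x\phi_j(z)f(z/x)\,dz=R_j(x):=x\big[(x-\hat x)^j-(-h)^j\big],\qquad a\le x\le a+2h.$$

For large $C_0$ we have $z/x\in[p_0,1]$ in this integral. Both sides vanish at $x=a$, so the equation is equivalent to its derivative,

$$f(1)\phi_j(x)-\int_a^x\phi_j(z)f'(z/x)\,zx^{-2}\,dz=R_j'(x).$$

In the supremum norm, the integral operator has norm at most $Ch/a\le f(1)/2$. A Neumann series gives a solution with $\|\phi_j\|_\infty\le C\hat xh^{j-1}$. Finally, $\mathbb P(px\ge a)\le Ch/\hat x$ and $\hat x\le2b$, which give the stated bounds. ∎

### B. Proof of Theorem 1

Here "w.h.p." means outside an event of probability $e^{-KL}$, where $K$ can be made any fixed constant by enlarging the other constants. Union bounds over polynomially many events in $n$ and $T$ then cost at most $\delta$. We use two standard facts, each for a deterministic $W$.

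**(M1)** Let $\zeta_t\in\mathbf R^n$ be conditionally $s$-sub-Gaussian martingale differences, and let $a_t\in\mathbf R^n$ be predictable. W.h.p., if $\|\sum a_ta_t^\top\|\le W$, then $\|\sum\zeta_ta_t^\top\|\le Cs\sqrt{WnL}$. This follows from the exponential supermartingale and a $1/4$-net of the sphere.

**(M2)** (Matrix Freedman inequality [16].) Let $U_t$ be martingale differences of size at most $n\times n$ with $\|U_t\|\le R$. W.h.p., if $\sum\mathbb E_{t-1}U_tU_t^\top$ and $\sum\mathbb E_{t-1}U_t^\top U_t$ both have norm at most $W$, then $\|\sum U_t\|\le C(\sqrt{WL}+RL)$.

Since the error never exceeds 3, we may assume

$$N\ge C_3\,nL^5\gamma^{-4/3}\tag{3}$$

with $C_3$ as large as needed. W.h.p., every coordinate of $x_t$ and $\bar x_t$, $t\le T$, is at most $b$ in magnitude. Call time $t$ *valid* if $\|\bar x_t\|_\infty\le b$ and $\|\bar x_t-\hat x_t\|_\infty\le h_t$.

Let $\mathcal T$ be an interval of $N$ times, and let $1\le k\le m$. Write $\xi_t=y_t-\bar x_t$ and $\eta_t=v_t+\xi_t$. With sums over $\mathcal T$, define

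$$S=\frac1N\sum x_tx_t^\top,\qquad X_j=\frac1N\sum\eta_{t+j}x_t^\top,\qquad Z_k=\frac1N\sum(x_{t+k}-A^kx_t)y_t^\top,$$

$$Y_j=\frac1N\sum\Big(\eta_{t+j}\eta_t^\top-(D_t+Q_v)\mathbf 1(j=0)\Big).$$

Expanding (2) gives

$$\begin{aligned}\hat\Sigma^0&=S+X_0+X_0^\top+Y_0,\\ E_k:=\hat\Sigma^{k\top}-A^k\hat\Sigma^0&=X_k-A^kX_0+Y_k-A^kY_0+Z_k.\end{aligned}\tag{4}$$

Let $\Sigma$ be the stationary covariance, so that $I\preceq\Sigma\preceq(\kappa/\gamma)I$. Put $\varepsilon_N=\sqrt{nL/N}$.

**Lemma 2.** *Suppose the guesses depend only on earlier observations, and the radius equals $h\in[1,b]$ on $\mathcal T\cup(\mathcal T+k)$. W.h.p., $\Sigma/2\preceq S\preceq2\Sigma$, and if all these times are valid, then for $j\in\{0,k\}$,*

$$\|X_jS^{-1/2}\|\le Cb\varepsilon_N,\qquad\|Y_j\|\le Cbh\varepsilon_N,\qquad\|Z_k\|\le Ckb\varepsilon_N.$$

*Proof.* For a unit vector $u$, let $\Gamma$ be the covariance matrix of $(u^\top x_t)_{t\in\mathcal T}$. Its entries satisfy

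$$|\Gamma_{st}|\le\min\{u^\top\Sigma u,\ \sigma_{\max}^{|t-s|}\kappa/\gamma\}.$$

Summing a row gives $\|\Gamma\|\le CL\gamma^{-1}u^\top\Sigma u$. Except with probability $2e^{-r}$, the sum $\sum(u^\top x_t)^2$ is within $2\sqrt{r\|\Gamma\|\operatorname{tr}\Gamma}+2r\|\Gamma\|$ of its mean [17]. Take $r=CnL$ and a net in the norm defined by $\Sigma$. By (3), $\|\Sigma^{-1/2}(S-\mathbb ES)\Sigma^{-1/2}\|\le1/4$. Also,

$$0\preceq\Sigma-\mathbb Ex_tx_t^\top\preceq\min\{1,\sigma_{\max}^{2t}\kappa/\gamma\}\,\Sigma,$$

so $\frac34\Sigma\preceq\mathbb ES\preceq\Sigma$. This proves the first claim.

Now condition on the whole Gaussian trajectory $(x,v)$. Validity at time $t$ is determined by the earlier gains. At invalid times, replace $\xi_t$ and $D_t$ by zero. By Lemma 1, the $\xi_t$ are then martingale differences. Their coordinates are conditionally independent, bounded by $Cb$, and of variance at most $Cbh$. In particular, $\xi_t$ is $Cb$-sub-Gaussian.

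Apply (M1) with $a_t=S^{-1/2}x_t$. This bounds the part of $X_j$ containing $\xi$. The part containing $v$ is handled in the same way, conditioning on $x$ only.

In $Y_j$, the terms containing only $v$ and $Q_v$ contribute $C\varepsilon_N$, by Gaussian covariance concentration and (M1). The mixed terms contribute $Cb\varepsilon_N$ by (M1). Three terms remain.

1. With $e=\bar x_{t,i}-\hat x_{t,i}$, we have $\xi_{t,i}^2-(D_t)_{ii}=\psi_2-2e\psi_1+e^2$ at valid times. This is centered and bounded by $Cbh$. Azuma's inequality bounds its average by $Cbh\varepsilon_N$.

2. The off-diagonal part of $\xi_t\xi_t^\top$ is centered and has norm at most $Cnb^2$. The conditional mean of its square is diagonal, with entries at most $Cn(bh)^2$. By (M2), its average is at most $Cbh\varepsilon_N+Cb^2\varepsilon_N^2$. This is at most $Cbh\varepsilon_N$, since (3) gives $b\varepsilon_N\le1$.

3. The scalar case of (M2) gives $\sum_t\xi_{t,i}^2\le CNbh$. With item 2, this yields $\|\sum\xi_t\xi_t^\top\|\le CNbh$. Both predictable variations of $\sum\xi_{t+k}\xi_t^\top$ are therefore at most $CnN(bh)^2$. By (M2), its average is also at most $Cbh\varepsilon_N$.

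These bounds also give $\|\sum y_ty_t^\top\|\le CNb^2$ when all times are valid. Finally, $x_{t+k}-A^kx_t=\sum_{l<k}A^{k-1-l}w_{t+l}$. Apply (M1), in the natural filtration and with the original $y_t$, to each of the $k$ sums $\sum_tw_{t+l}y_t^\top$. This bounds $Z_k$. ∎

*Pilot.* All pilot times are valid w.h.p. Since $\|S\|\le Cb^2$ and $k\le m\le b$, Lemma 2 with $h=b$ and (3) give

$$\|E_k\|,\ \|\hat\Sigma^0-S\|\le Cb^2\varepsilon_N\le m/2.$$

Thus $H=\hat\Sigma^0+mI\succeq(\Sigma+mI)/2$. From $B_k-A^k=(E_k-mA^k)H^{-1}$ we obtain

$$\|B_k-A^k\|\le3,\qquad\|(B_k-A^k)\Sigma^{1/2}\|\le3\sqrt m.\tag{5}$$

*Tracking.* Consider a time with $h_t<b$. Then $t\ge2N+m$, and

$$\hat x_t-\bar x_t=\frac1m\sum_{k=1}^m(B_k\bar x_{t-k}-\bar x_t)+\frac1m\sum_{k=1}^mB_k\xi_{t-k}.\tag{6}$$

Condition on the history through time $N+m$. The vector

$$B_k\bar x_{t-k}-\bar x_t=(B_k-A^k)x_{t-k}-(x_t-A^kx_{t-k})+B_kv_{t-k}-v_t$$

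is then Gaussian. By (5), its covariance is at most $CmI$, and its mean has norm at most $3\sigma_{\max}^{N-m}\sqrt n\,b\le1$. W.h.p., each coordinate of the first term in (6) is therefore at most $C\sqrt{mL}$ in magnitude.

In the second term, again replace $\xi$ by zero at invalid times. Condition on the Gaussian trajectory and the pilot, and reveal the remaining gains one at a time. Each coordinate is a scalar martingale with increments at most $Cb/m$. Its total conditional variance is at most $Cbh_t/m$, because $\|B_k\|\le4$ and $h_{t-k}\le2h_t$.

By (M2), w.h.p. and for all such $t$, each coordinate of the modified right side of (6) has magnitude at most

$$C\Big(\sqrt{mL}+\sqrt{bh_tL/m}+bL/m\Big)\le h_t.$$

The last inequality holds because $h_t\ge C_2L^{3/2}\gamma^{-1/6}$ and $C_2$ is large. If all earlier times are valid, the modification changes nothing, so $t$ is valid too. By induction, all times are valid.

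*Output.* By (3), $h_t=h_*$ for $t\ge3N$. Lemma 2, (4) and $S\succeq I/2$ give

$$\|S^{-1/2}\hat\Sigma^0S^{-1/2}-I\|,\ \|E_1S^{-1/2}\|\le Cbh_*\varepsilon_N\le1/4.$$

Hence $\|E_1(\hat\Sigma^0)^{-1}\|\le Cbh_*\varepsilon_N\le1$. This matrix is $\hat A-A$, so the estimate is not replaced by zero. Substituting $b$, $h_*$ and $\varepsilon_N$ proves the theorem. ∎

### C. A Reduction for the Lower Bounds

We give the estimator side information that turns the observations into a Gaussian experiment with very few measurements. The first step represents fading as quantization.

**Lemma 3.** *Under (F1), there is a random function $\Phi$ such that $\Phi(x)$ has the law of $px$ for every $x$. Away from zero it is piecewise constant. Its expected number of breakpoints in $1\le|x|\le X$ is at most $C\log(2X)$.*

*Proof.* With probability $\mathbb P(p=0)$, take $\Phi\equiv0$. Conditionally on $p>0$, the variable $\log p$ has a density $\tilde f(u)\propto e^uf(e^u)$. This density has bounded variation and vanishes at infinity. By the coarea formula, almost every level set $\{\tilde f>y\}$ is, up to a null set, a union of $k(y)$ disjoint bounded intervals, with $\int_0^\infty k(y)\,dy<\infty$.

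Choose a point uniformly under the graph of $\tilde f$, and let $[a,a+\ell)$ be the interval of its level set that contains it. Its abscissa is conditionally uniform on this interval, and $\mathbb E[1/\ell]=\int k(y)\,dy$.

Take an independent uniform shift of the lattice $\ell\mathbf Z$. For $x\ne0$, let $\log|\Phi(x)|$ be the unique lattice point in $\log|x|+[a,a+\ell)$, and give $\Phi(x)$ the sign of $x$. Set $\Phi(0)=0$. The lattice point is uniform on its interval, so $\Phi(x)$ has the required law. On the logarithmic scale, the breakpoints have intensity $\mathbb E[1/\ell]$. ∎

**The systems.** A *cell of order $d\in\{1,2,3\}$* has sensors $i=0,\dots,d$. A *site* is a pair $a=(t,i)$ in a given cell, and $t_a$ denotes its time. Put

$$\theta_a=2\pi\Big(\sqrt2\,t+\frac i{d+1}\Big),\qquad\beta_a=\frac{(-1)^{di}}{\sqrt{d+1}}.$$

For $d=1,2,3$ respectively, let $g_a\in\mathbf R^d$ be

$$\tfrac1{\sqrt2},\qquad\sqrt{\tfrac23}\,(\cos\theta_a,\sin\theta_a),\qquad\Big(\tfrac{\cos\theta_a}{\sqrt2},\tfrac{\sin\theta_a}{\sqrt2},\tfrac12\Big).$$

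The state at site $a$ is $x_a=g_a^\top s_t+\beta_au_t$. Each cell has its own *slow mode*, which follows $s_{t+1}=\sigma_{\max}s_t+\mathcal N(0,I_d)$. The vector of scalar *fast modes* of all cells follows $u_{t+1}=Fu_t+\mathcal N(0,I)$, where $\|F\|\le1/10$. All modes start at zero and have independent innovations.

The matrix $O_t$ with rows $(g_a^\top,\beta_a)$ is orthogonal, and $O_t=O_0(U^t\oplus1)$ for a fixed orthogonal $U$. The state therefore follows (1) with $Q_w=I$ and a matrix $A_F$ satisfying

$$\|A_F\|=\sigma_{\max},\qquad\|A_F-A_{F'}\|=\|F-F'\|.$$

Any remaining sensors carry independent processes that do not depend on $F$.

For $k\ge1$, let $\lambda_k$ be the distance from $12\sqrt2\,k$ to the nearest integer, and put $\lambda_0=1$. Since $12\sqrt2$ is a quadratic irrational, $\lambda_k\ge c/(1+k)$. Its multiples with $0\le k\le K$ are thus $c/K$-separated modulo one, so $\sum_{k\le K}1/\lambda_k\le CK\log(2K)$. Dyadic summation gives

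$$\sum_{k=0}^K\frac1{(1+k)\lambda_k}\le C\log^2(2K).\tag{7}$$

For distinct sites of one cell,

$$\begin{aligned}\sigma_{\min}([g_a\ g_{a'}])&\ge c\lambda_{|t_a-t_{a'}|}&&(d=2,3),\\ |\det[g_{a_1}\ g_{a_2}\ g_{a_3}]|&\ge c\prod_{i<j}\lambda_{|t_{a_i}-t_{a_j}|}&&(d=3).\end{aligned}\tag{8}$$

Indeed, the singular value is at least $c|\sin(\theta_a-\theta_{a'})|$ for $d=2$, and at least $c|\sin\frac12(\theta_a-\theta_{a'})|$ for $d=3$. The absolute determinant is a constant multiple of $\prod_{i<j}|\sin\frac12(\theta_{a_i}-\theta_{a_j})|$. Since $d+1$ divides 12, each sine is at least $c$ times the corresponding $\lambda$.

**Splitting the slow mode.** Fix $\alpha\in[0,1/3]$ and $\delta\in(0,1)$. Allowing $\gamma=0$, set

$$r_t=\min\{t,1/\gamma\},\qquad\tau_t=\lceil r_t^\alpha\rceil,\qquad L_t=\log(4nt/\delta),\qquad\pi_t=L_t^{3/2}\sqrt{\tau_t/r_t}.$$

For paths with $\phi_0=0$, define the energy

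$$\mathcal E(\phi)=2\sum_{t=1}^T\Big(\|\phi_t-\sigma_{\max}\phi_{t-1}\|^2+\tau_t^{-2}\|\phi_t\|^2\Big).$$

Let $s''$ be Gaussian with density proportional to $e^{-\mathcal E/2}$. Its covariance is at most half that of the path $s$. In each cell we may therefore write $s=s'+s''$, with $s'$ an independent Gaussian path satisfying $\operatorname{Cov}(s')\succeq\frac12\operatorname{Cov}(s)$.

Each coordinate of $s''_t$ has variance $\sup_\phi\phi_t^2/\mathcal E(\phi)$, where $\phi$ ranges over nonzero scalar paths. This is at most $4\tau_t$. To see it, note that some $0\le k<\tau_t$ satisfies $\phi_{t-k}^2\le\tau_t\mathcal E(\phi)$, and Cauchy–Schwarz gives $|\phi_t|\le|\phi_{t-k}|+\sqrt{\tau_t\mathcal E(\phi)}$.

**Side information.** Realize $z_a=\Phi_a(G_a+H_a)$ with independent copies $\Phi_a$ from Lemma 3, where

$$G_a=g_a^\top s'_t+v_a,\qquad H_a=g_a^\top s''_t+\beta_au_t.$$

Put $\bar h_t=C_4\sqrt{\tau_tL_t}$ with $C_4$ large. Call $a$ *active* if $|G_a|\le C_4\sqrt{tL_t}$ and the interval $[G_a-\bar h_t,G_a+\bar h_t]$ either meets $[-1,1]$ or contains a breakpoint of $\Phi_a$. A time is active for a cell if one of its sites at that time is active.

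Let $\mathcal W$ consist of $s'$, $v$, all $\Phi_a$, the records of sensors outside the cells, and the values $H_a$ at active sites. The active set is independent of $(s'',u)$, and only the values $H_a$ have a law depending on $F$.

For a cell, call nonnegative weights $(\nu_t)$, determined by its active set, *admissible* if the following holds. For every real sequence $e$, there are a path $\phi$ and a real sequence $e'$ with

$$g_a^\top\phi_{t_a}+\beta_ae'_{t_a}=\beta_ae_{t_a}\ \text{ for all active }a,\qquad\mathcal E(\phi)+\|e'\|^2\le C\sum_t\nu_te_t^2.\tag{9}$$

Small weights mean that the hidden slow mode can cheaply imitate the fast mode.

**Lemma 4.**

*(a) A function of $\mathcal W$, not depending on $F$, equals $(z_1,\dots,z_T)$ with probability at least $1-\delta$.*

*(b) Given $v$, the active sets of different cells are independent. For $j\le d$ distinct sites of one cell, with times within $r_t/2$ of $t$,*

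$$\mathbb P(a_1,\dots,a_j\text{ active}\mid v)\le C\pi_t^j/\operatorname{vol}(g_{a_1},\dots,g_{a_j}),$$

*where $\operatorname{vol}$ is the square root of the Gram determinant.*

*(c) Suppose the stacked fast modes have covariance $\Gamma_0+\Delta$, with $\Gamma_0\succeq I$ and $\|\Delta\|\le1/2$. Let $\mathbb P_F$ be the law of $\mathcal W$, and let $\mathbb Q$ be its law when this covariance is replaced by $\Gamma_0$. For admissible weights,*

$$\mathrm{KL}(\mathbb P_F\|\mathbb Q)\le C\sum_{\iota,\iota'}\Delta_{\iota\iota'}^2\,\mathbb E[\nu_\iota\nu_{\iota'}],$$

*where $\iota,\iota'$ range over pairs of a time and a cell.*

*Proof.* (a) We have $\operatorname{Var}H_a\le C\tau_t$ and $\operatorname{Var}G_a\le Ct$. A union bound gives $|H_a|\le\bar h_t$ and $|G_a|\le C_4\sqrt{tL_t}$ at all sites, with probability at least $1-\delta$ uniformly in $T$. On this event, $z_a=\Phi_a(G_a)$ at inactive sites. At active sites, $G_a+H_a$ is known.

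(b) Independence follows from the construction. Let $t'\ge t/2$ be the earliest of the $j$ times. In law, $s'$ is an independent sum of $s/\sqrt2$ and another Gaussian path. Hence $(G_{a_l})_l$ has an independent summand $(\sigma_{\max}^{t_{a_l}-t'}g_{a_l}^\top s_{t'}/\sqrt2)_l$. Here $\sigma_{\max}^{t_{a_l}-t'}\ge1/4$ and $\operatorname{Cov}(s_{t'})\succeq cr_tI$. The joint density of the $G_{a_l}$ is therefore at most $Cr_t^{-j/2}/\operatorname{vol}$.

By Lemma 3, the set of values of $G_{a_l}$ that make $a_l$ active has expected length at most $C\bar h_tL_t$. These sets are independent of each other and of $G$. Multiplying gives the bound.

(c) Condition on everything in $\mathcal W$ except the values $H_a$. Let $B$ be the covariance of $(g_a^\top s''_{t_a})$ over active sites, and let $\Pi$ map $u$ to $(\beta_au_{t_a})$. The two conditional laws are centered Gaussians with covariances $\Omega=B+\Pi\Gamma_0\Pi^\top$ and $\Omega+\Pi\Delta\Pi^\top$. The matrix $\Omega$ is invertible because each $O_t$ is.

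Since $\Pi\Pi^\top\preceq\Omega$, the eigenvalues $\mu$ of $\Omega^{-1/2}\Pi\Delta\Pi^\top\Omega^{-1/2}$ lie in $[-1/2,1/2]$. On this interval, $\mu-\log(1+\mu)\le\mu^2$. The conditional divergence is thus at most $\frac12\operatorname{tr}(J\Delta J\Delta)$, where $J=\Pi^\top\Omega^{-1}\Pi$.

We have $J\preceq\Pi^\top(B+\Pi\Pi^\top)^{-1}\Pi$, and the latter matrix is block diagonal over cells. By the minimum-norm formula, its quadratic form at $e$ in one cell is the minimum of $\mathcal E(\phi)+\|e'\|^2$ under the constraints in (9). Hence $J\preceq C\operatorname{diag}(\nu)$. The expression $\operatorname{tr}(J_1\Delta J_2\Delta)$ is monotone in each positive semidefinite argument. Replacing both copies of $J$ and averaging proves (c). ∎

We construct admissible weights from the tents $\chi_{t,\ell}(s)=(1-2|s-t|/\ell)_+$, where $1\le\ell\le\tau_t$. Their increments are at most $2/\ell$, their support lies above $t/2$, and $\gamma\tau_t\le2$. Consequently, for any fixed vector $\mathbf q$,

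$$\mathcal E(\mathbf q\,\chi_{t,\ell})\le C\|\mathbf q\|^2/\ell.\tag{10}$$

For tents with disjoint supports, the energy of the sum is at most twice the sum of the energies.

We also use Fano's inequality in the following form. Suppose $M\ge2$ laws have divergence at most $c_0\log M$ from a common law, where $c_0$ is a small absolute constant. Then every test has average success probability at most $2/3$. Indeed, by data processing, a larger success probability would require divergence at least $\mathrm{KL}(\mathrm{Ber}(2/3)\|\mathrm{Ber}(1/M))$. By Lemma 4(a) with $\delta=1/12$, a test based on $z$ then fails with probability at least $1/4$ under some hypothesis.

### D. Proof of Theorem 2

Use $2q$ cells of order two, where $q=\lfloor n/6\rfloor$. Take $\alpha=1/3$ and $\delta=1/12$.

At an active time $t$ of a cell, consider the shortest time distance from an active site at $t$ to another active site of that cell. Let $\ell_t$ be the smaller of this distance and $\tau_t$. Set $\nu_t=1/(1+\ell_t)$ at active times and $\nu_t=0$ otherwise.

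These weights are admissible. If $\ell_t=0$, put $e'_t=e_t$. Otherwise there is a unique active site $a$ at time $t$, and we add $\beta_ae_tg_a\|g_a\|^{-2}\chi_{t,\ell_t}$ to $\phi$. The tents have disjoint supports and vanish at other active times, so (10) gives (9).

Lemma 4(b), (7) and (8) now yield

$$\mathbb E[\nu_t\mid v]\le\frac{C\pi_t}{\tau_t}+C\pi_t^2\sum_{k=0}^{\tau_t}\frac1{(1+k)\lambda_k}\le CL_T^5\,r_t^{-2/3}.\tag{11}$$

The lemma applies when $\tau_t\le r_t/2$. Otherwise $r_t$ is bounded by an absolute constant, and the final bound follows from $\nu_t\le1$.

For an orthogonal $q\times q$ matrix $V$ and $\epsilon\le1/10$, take

$$F=\epsilon\begin{pmatrix}0&0\\V&0\end{pmatrix}.$$

The diagonal $\Gamma_0$ of the fast covariance has entries $1$ or $1+\epsilon^2$ and does not depend on $V$. The only nonzero off-diagonal covariances are $\epsilon V_{ll'}$, between cell $q+l$ at time $t+1$ and cell $l'$ at time $t$. Thus $\|\Delta\|\le\epsilon$, and $\Delta$ couples only different cells. Conditional independence, Lemma 4(c) and (11) give

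$$\mathrm{KL}(\mathbb P_F\|\mathbb Q)\le C\epsilon^2qL_T^{10}\sum_{t\le T}r_t^{-4/3}\le C\epsilon^2qL_T^{10}\big(1+T\gamma^{4/3}\big).\tag{12}$$

A volume argument gives $2^{q(q-1)/2}$ skew-symmetric matrices $X$ of norm at most $1/4$ that are pairwise $1/8$-separated. For these,

$$\|e^X-e^{X'}-(X-X')\|\le(e^{1/4}-1)\|X-X'\|,\qquad\|e^X+e^{X'}\|>1.$$

The matrices $V=\pm e^X$ thus form a $1/16$-separated orthogonal family of size $M$, with $\log M\ge cq^2$.

Choose $\epsilon=cL_T^{-5}\min\{1,\gamma^{-2/3}\sqrt{n/T}\}$ with $c$ small. Then (12) is at most $c_0\log M$. An estimate with error below $\epsilon/32$ identifies $V$, so Fano's inequality proves the theorem. ∎

### E. Proof of Theorem 3

**Parts (b) and (c).** Take $\gamma=0$ and one cell of order $\min\{d,3\}$. Fill the other coordinates with independent random walks and white noises so that there are exactly $d$ unit roots. Compare $F=\epsilon$ with $F=-\epsilon$, where $\epsilon\le1/10$.

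The variances of $u_t$ lie in $[1,2]$ and agree under both signs. Let $\Gamma_0$ be their diagonal matrix. Then $|\Delta_{t,t+k}|\le2\epsilon^k$ and $\|\Delta\|\le1/2$.

Put $k_t=\lceil\log2t\rceil$. Fix an absolute constant $t_0$ such that $4k_t^2\le\lceil t^{1/11}\rceil\le t/2$ for all $t\ge t_0$. Since $\sum_{k>k_t}\epsilon^{2k}\le C\epsilon^2t^{-2}$, admissible weights bounded by one give

$$\mathrm{KL}(\mathbb P_{\pm\epsilon}\|\mathbb Q)\le C\epsilon^2\Big(1+\sum_{t_0\le t\le T}\ \max_{1\le k\le k_t}\mathbb E[\nu_t\nu_{t+k}]\Big),\tag{13}$$

where weights after time $T$ are zero.

For $d\le2$, take $\alpha=0$ and $\delta=1/12$. Let $\nu_t$ be the indicator that $t$ is active. These weights are admissible, with $\phi=0$ and $e'_t=\nu_te_t$. By Lemma 4(b) and (8), the expectation in (13) is at most $C\pi_t$ for $d=1$, and at most $Ck_t\pi_t^2$ for $d=2$. In both cases the divergence is at most $C\epsilon^2L_T^4N_T$. Choosing $\epsilon=cL_T^{-2}N_T^{-1/2}$ and applying Fano's inequality proves (b).

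For $d\ge3$, take $\alpha=1/11$. Consider two active sites at times $t\ge t_0$ and $t+k$, with $1\le k\le k_t$. Call them an *isolated pair* if no third active site is within time distance $\tau_t$ of $t$. Give both times of an isolated pair the weight $k_t^2/\tau_t$. Give other active times weight one, and inactive times weight zero.

To check admissibility, note that $\chi_{t,\tau_t}\ge1/2$ at both times of an isolated pair. By (8), one path $\mathbf q\,\chi_{t,\tau_t}$ meets both of its constraints, with $\|\mathbf q\|^2\le Ck_t^2(e_t^2+e_{t+k}^2)$. Distinct isolated pairs have first times $t<t'$ with $t'-t>\tau_{t'}\ge\tau_t$, so their tents have disjoint supports. The tents vanish at all other active times, where we put $e'_t=e_t$. Now (10) gives (9).

An active pair at times $t$ and $t+k$ is either isolated or accompanied by a third active site, for which there are at most $C\tau_t$ choices. By (8), the volume of such a triple is at least $c/(k_t\tau_t^2)$. Lemma 4(b) gives

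$$\mathbb E[\nu_t\nu_{t+k}]\le\frac{Ck_t^5\pi_t^2}{\tau_t^2}+Ck_t\tau_t^3\pi_t^3\le CL_t^8\Big(\frac1{t\tau_t}+\frac{\tau_t^{9/2}}{t^{3/2}}\Big)\le CL_t^8\,t^{-12/11}.$$

This is summable, so (13) is at most $C(\delta)\epsilon^2$ for every $T$. By Pinsker's inequality and Lemma 4(a), the two laws of $(z_1,\dots,z_T)$ are within $2\delta+\epsilon\sqrt{2C(\delta)}$ in total variation.

The distance between the infinite records is the limit of these distances. Taking $\delta$ and then $\epsilon$ small proves (c).

**Part (a).** Constants may now depend on $n$ and $\sum_k\|A_s^k\|^2$. A contraction splits orthogonally into its stable part and an orthogonal map on a $d$-dimensional subspace. The projection of $x_t$ on that subspace has covariance at least $tI$. For $t\ge1$, the full covariance is at least $I$ and has determinant at most $Ct^d$. Therefore

$$\mathbb P(\|x_t\|\le1)\ge c(1+t)^{-d/2}.\tag{14}$$

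*Selected states are small.* Since $f$ is bounded, $\mathbb P(0<|px|\le1)\le C/(1+|x|)$. Put $\Theta=\sum_{s=t-8}^{t-1}(\|w_s\|+\|v_s\|)$. For each $s$ in this range, $\|x_{t-1}\|\le\|\bar x_s\|+\Theta$. Hence

$$\mathbb E[\omega_t\mid x,v]\le C(1+\Theta)^8(1+\|x_{t-1}\|)^{-8}.$$

Given the noises in $\Theta$, the $d$-dimensional projection of $x_{t-1}$ has density at most $Ct^{-d/2}$. Since $(1+\|x\|)^{-4}$ is integrable on $\mathbf R^d$,

$$\mathbb E\big[\omega_t(1+\|x_{t-1}\|)^4\big]\le Ct^{-d/2}.\tag{15}$$

*Enough times are selected.* Let $K=|\mathcal T|$, and define its time shift $K^{(t)}=\sum_{s=t+9}^{t+T-1}\omega_s$ on the infinite trajectory.

Suppose $\|x_{t-9}\|\le1$. With probability at least $c$, the next eight states and additive noises all have norm at most $1/2$, and their gains are nonzero. Then $\omega_t=1$ almost surely. By (14), the law of $x_t$ restricted to $\{\omega_t=1\}$ therefore has density at least $ct^{-d/2}$ on the unit ball.

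Let $\varphi$ be the density of $x_1=w_0$. For $\|x\|\le1$,

$$\varphi(y-Ax)+\varphi(y+Ax)\ge2e^{-1/2}\varphi(y).$$

So the law of $x_{t+1}$ restricted to $\{\omega_t=1\}$ dominates $ct^{-d/2}$ times the law of $x_1$. By the Markov property, for every integer $j\ge1$,

$$\mathbb P(\omega_t=1,\ K^{(t)}<j)\ge ct^{-d/2}\,\mathbb P(K<j).$$

On any trajectory, the event on the left occurs for at most $j+8$ times $9\le t<T$, as one sees by counting from the first such time. Summing over $t$ gives, for $T\ge10$,

$$\mathbb P(K<j)\le C(j+8)/N_T.\tag{16}$$

*The error.* Let $\Xi_t=y_ty_t^\top-D_t-Q_v$. Conditioning on the history through time $t-1$,

$$\mathbb E_{t-1}\Xi_t=\mathbb E_{t-1}x_tx_t^\top\succeq I,\qquad\mathbb E_{t-1}[y_{t+1}y_t^\top-A\Xi_t]=0.$$

Both $\Xi_t$ and $y_{t+1}y_t^\top$ have conditional second moments at most $C(1+\|x_{t-1}\|)^4$. In each of the sums

$$\sum_t\omega_t(\Xi_t-\mathbb E_{t-1}\Xi_t),\qquad\sum_t\omega_t(y_{t+1}y_t^\top-A\Xi_t),$$

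terms at least two steps apart are orthogonal. By (15), both sums have second moment at most $CN_T$.

Suppose $N_T$ exceeds a sufficiently large constant depending on $\delta$. By (16) and Chebyshev's inequality, with probability at least $1-\delta$ we have $K\ge c\delta N_T$, and both sums have norm at most $C\sqrt{N_T/\delta}$. Then $\hat\Sigma^0\succeq I/2$ and

$$\|\hat A-A\|\le C\delta^{-3/2}N_T^{-1/2}\le1.$$

For smaller $N_T$, the claim follows because the error never exceeds 3. ∎

## V. Examples

### A. Uniform Fading

Let $p$ be uniform on $[0,1]$, as in [1, Section V-B]. The integral operator in Lemma 1 vanishes, so $\phi_j=R_j'$. For $\hat x>C_0h$,

$$\psi_1(z)=-h+(2z-\hat x+h)\,\mathbf 1(|z-\hat x|\le h).$$

The first estimator is then explicit and takes $O(mn^2T)$ arithmetic operations when $T\ge n$.

The estimator of [1] cannot match its rate. Take $Q_v=0$, $Q_w=I$, $A=\frac{1-\gamma}2\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\beta=(1,-1)^\top/\sqrt2$. Then $\beta^\top A=0$ and $\Sigma\beta=\beta$. With zero guesses, as $T\to\infty$,

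$$\sqrt T\,\beta^\top(\hat A-A)\beta=\frac1{\sqrt T}\sum_t(\beta^\top y_{t+1})(\beta^\top y_t)+o_P(1).$$

The summands are martingale differences. Their stationary variance is at least $c\,\mathbb E\|x_t\|^2\|x_{t+1}\|^2\ge c\gamma^{-2}$. By the martingale central limit theorem, the error is at least of order $\gamma^{-1}/\sqrt T$. Tracking lowers the sample requirement from $\gamma^{-2}$ to $\gamma^{-4/3}$.

### B. A Ring of Four Sensors

For $d=3$ and $n=4$, the systems in Theorem 3(c) are the circulant matrices

$$(A_\pm)_{ij}=\frac14+\frac12\cos\Big(2\sqrt2\,\pi+\frac{\pi(i-j)}2\Big)\pm\frac\epsilon4(-1)^{i-j}.$$

They share three unit roots and differ only in a fourth eigenvalue, $\pm\epsilon$. With exact observations, least squares distinguishes them with probability tending to one. With gains uniform on $[0.999,1]$, there is a fixed $\epsilon>0$ for which no test on the infinite record has average success probability above $51\%$. The three persistent modes form a transient random walk, and the information that they let through about the fourth has a finite total.

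## VI. Conclusion

Under multiplicative measurement noise, temporal dependence has a cost that no estimator avoids. For gain densities with a jump at the upper endpoint, the minimax error is $\gamma^{-2/3}\sqrt{n/T}$ up to logarithms, and it is attained by tracking the state before estimating its covariances. For every gain density of bounded variation, consistent identification survives two unit roots and can fail at three. The exact exponent for smooth gain densities, and the exact power of $\log T$ at two unit roots, remain open.
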